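# Almost-Sure Identifiability of Multidimensional Harmonic Retrieval for All Amplitudes and All Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a noiseless sum of $F$ complex exponentials in $N$ dimensions, observed on a uniform grid of $M$ samples with at least two samples per dimension. We ask how large $F$ can be if, for almost every choice of frequencies and decay rates, the model is to be unique for *every* choice of nonzero amplitudes. Jiang, Sidiropoulos, and ten Berge obtained roughly $M/2^N$. We prove that $F\le M/(N+C)$ suffices, where $C$ is an absolute constant that we do not compute. Since $F\le M/(N+1)$ is necessary, this is asymptotically optimal as $N$ grows, uniformly in the grid size. With two samples per dimension, it raises the guarantee from order $2^{N/2}$ to $2^N/(N+C)$. We also give an explicit bound of order $M/N$ for $N\ge3$ and at least four samples per dimension. In two dimensions (2-D), we determine the exact threshold for every grid.

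**Index Terms**—Frequency estimation, harmonic retrieval, identifiability, multidimensional signal processing, polynomial interpolation.

## I. INTRODUCTION

Sums of multidimensional exponentials model propagation paths in radar, array processing, and channel sounding. Hardware often permits only a few samples along each dimension. It is therefore important to know how many exponentials a given grid can determine, without assuming that its sides are long.

Jiang, Sidiropoulos, and ten Berge [1] proved that an $I_1\times\cdots\times I_N$ grid with all $I_n\ge4$ almost surely determines about $M/2^N$ exponentials, where $M=\prod_n I_n$. Only the frequencies and decay rates are random in their theorem. The nonzero amplitudes are arbitrary and may depend on the frequencies. Their bound falls exponentially short of the equations-versus-unknowns limit $M/(N+1)$, and they asked whether it can be substantially improved in higher dimensions.

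Refinements appear in [2]–[4]. For damped exponentials and one snapshot, these methods need a block-Hankel matrix of size $\prod K_n\times\prod L_n$, with $K_n+L_n=I_n+1$, to have rank $F$. They are thus confined to $F\le\prod_n(I_n+1)/2^N$, and to $F\le2^{N/2}$ when all $I_n=2$.

Much more is known when the amplitudes are also generic. Massarenti and Mella [6], using [5], obtain uniqueness for $F<\lfloor M/(N+1)\rfloor$ outside a short list of defective formats. This does not give the conclusion of [1], because generic frequencies can admit exceptional amplitudes. Angelini and Chiantini [7] exhibited that phenomenon and found its threshold for ternary forms, which correspond to triangular 2-D sampling patterns. Theirs is the closest work to our 2-D result.

We retain arbitrary amplitudes and show that $N+C$ samples per exponential suffice on every grid (Theorem 5). Thus the relative gap to the equations-versus-unknowns limit tends to zero in high dimensions, even with two samples per dimension. Theorem 6 gives explicit numbers for moderate $N$, and Theorem 4 gives a necessary and sufficient condition in 2-D.

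### A. Organization

Section II states the results that we borrow. Section III converts nonuniqueness into a question about ranks of derivative conditions. Sections IV and V treat two and $N$ dimensions. Sections VI and VII contain extensions and conclusions. The longer proofs are in the Appendix.

### B. Notation and Some Preliminaries

Throughout, $I_n\ge2$, and the data are

$$x_{i_1,\dots,i_N}=\sum_{f=1}^F c_f\prod_{n=1}^N a_{f,n}^{\,i_n-1},\qquad 1\le i_n\le I_n. \tag{1}$$

The points $a_f\in\mathbb C^N$ are the *generators*. Distinct generators are *uniformly identifiable* if, for all nonzero $c_1,\dots,c_F$, no other sum of at most $F$ exponentials yields the same data. Sums are compared after merging equal generators and deleting zero terms.

*Generic* means outside a proper algebraic subset. A generic property holds almost surely under every absolutely continuous distribution. Let $F^*$ be the largest $F$ for which generic generators are uniformly identifiable. The set of tuples that fail is constructible, and failure persists when a generator is added. Hence uniform identifiability holds almost surely for $F\le F^*$ and fails almost surely for $F>F^*$. Counting parameters gives $F^*\le M/(N+1)$.

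Let $V$ be the $M$-dimensional space of polynomials of degree less than $I_n$ in each variable $t_n$. The data (1) are equivalent to the functional $p\mapsto\sum_f c_fp(a_f)$ on $V$. A polynomial is *singular* at a point if it and its gradient vanish there. Its Hessian is written $\nabla^2p$.

## II. EARLIER RESULTS

**Theorem 1 (Almost-Sure Identifiability [1]):** If $N\ge2$ and all $I_n\ge4$, then $F^*\ge\prod_n\lfloor I_n/2\rfloor$.

**Theorem 2 (Generic Double Points [5, Th. 2.1]):** If $N\ge5$, singularity at $r$ generic points imposes $\min(M,(N+1)r)$ independent conditions on $V$.

Vanishing at further generic points then imposes independent conditions until the total reaches $M$.

**Theorem 3 (Points on Surfaces [8]–[10]):** Let $X$ be a smooth complex projective surface with canonical divisor $K_X$. Let $A$ be a divisor and $Z$ a nonempty finite set of points.

1. *(Serre construction.)* Suppose that every section of $K_X+A$ vanishing at all but one point of $Z$ vanishes on $Z$. Then there is a rank-two vector bundle $E$ with an exact sequence $0\to\mathcal O\to E\to\mathcal I_Z(A)\to0$. It has $c_1=A$ and $c_2=|Z|$.
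2. *(Bogomolov.)* If such a bundle satisfies $A^2>4|Z|$, there is an exact sequence $0\to\mathcal O(A-D)\to E\to\mathcal I_W(D)\to0$ with $W$ finite. Moreover, $D\cdot(A-D)\le|Z|$, $(A-2D)^2>0$, and $(A-2D)\cdot H>0$ for every ample $H$.

## III. ON RELATIONS AND THE RANK OF DERIVATIVE CONDITIONS

Let $r\ge1$ and $0\le k\le r$. A *relation of type $(r,k)$* consists of distinct points $Z=(z_1,\dots,z_{r+k})$ and nonzero weights $c_i$ such that

$$\sum_i c_i\,p(z_i)=0\qquad\text{for all }p\in V. \tag{2}$$

The type is *dominant* if generic $z_1,\dots,z_r$ can be completed to such a relation. The following reduction is standard; compare [7, Remark 3.3].

**Lemma 1:** Distinct generators fail to be uniformly identifiable if and only if the first $r$ points of some relation of type $(r,k)$ are among them. Consequently, $F>F^*$ if and only if some type with $r\le F$ is dominant.

*Proof:* Subtract two representations and cancel. Suppose that $r$ generators and $k$ other points remain. The $F-r$ canceled generators occur in the second representation, so $F-r+k\le F$. Conversely, the two parts of (2) give two representations, to which common terms can be added. The last assertion follows because there are finitely many types. ∎

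For a dominant type, choose an irreducible component $\mathcal B$ of the variety of relations that dominates $\mathbb C^{Nr}$, and fix a generic point of $\mathcal B$. Let $U\subset(\mathbb C^N)^{r+k}$ consist of the velocities $u=(u_i)$ of the points along tangent vectors to $\mathcal B$. Let $\Lambda\subset V$ consist of the polynomials singular at every point of $Z$. We differentiate the family as in the theory of weakly defective varieties [11].

**Lemma 2:**

1. The projection of $U$ onto its first $r$ factors is surjective. For all $n$ and $\lambda\in\mathbb C$, the dilation $u_i=(z_{i,n}-\lambda)e_n$ belongs to $U$.
2. $\operatorname{codim}\Lambda\le(N+2)r-1$.
3. For $p\in\Lambda$ and $u\in U$, some $q\in V$ vanishes on $Z$ and has $\nabla q(z_i)=\nabla^2p(z_i)u_i$ for all $i$. Furthermore,

$$\sum_i c_i\,\nabla^2p(z_i)(u_i,u_i')=0\qquad\text{for all }u,u'\in U. \tag{3}$$

*Proof:* Surjectivity follows from generic smoothness. Coordinatewise affine maps preserve $V$ and form a connected group, so they preserve $\mathcal B$. This gives the dilations.

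If $q\in V$ vanishes on $Z$, differentiating (2) gives

$$\sum_i c_i\,\nabla q(z_i)\cdot u_i=0\qquad(u\in U). \tag{4}$$

If $q$ is also singular at the last $k$ points, then (4) and surjectivity make it singular at the first $r$. By (2), vanishing on $Z$ imposes at most $r+k-1$ conditions. Thus $\operatorname{codim}\Lambda\le r+k-1+Nk$.

Near the chosen point, $\Lambda$ has constant dimension. We can therefore extend $p$ to a family $p_\tau$, singular at the moving points, along a curve in $\mathcal B$ with velocity $u$. Differentiation gives $\dot p(z_i)=0$ and $\nabla\dot p(z_i)=-\nabla^2p(z_i)u_i$. Take $q=-\dot p$ and apply (4) to obtain (3). ∎

We will contradict these constraints using two rank estimates, both proved in the Appendix. The first is a classical Wronskian-type bound.

**Lemma 3:** At each of finitely many generic points, prescribe the vanishing of a fixed set of partial derivatives of order at most $s$. If there are $L$ conditions in total, their rank on $V$ is at least $\min\{L,\ M(1-s/\min_nI_n)\}$.

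The second estimate is our main tool. Its directions of differentiation may be chosen *after* all the points are known.

**Proposition 1:** There are absolute constants $C_0,N_0$ with the following property. Suppose that

$$N\ge N_0,\qquad \frac M{4N}\le r\le\frac M{N+1+C_0},$$

and that $z_1,\dots,z_r$ are generic. For every choice of subspaces $K_f\subset\mathbb C^N$ whose dimensions $\kappa_f$ satisfy $\sum_f\kappa_f\le20r/N$, the conditions

$$p(z_f)=0,\qquad\nabla p(z_f)=0,\qquad\nabla^2p(z_f)K_f=0\qquad(1\le f\le r)$$

have rank on $V$ at least

$$Nr+\sum_f\left[\kappa_f(N-1)-\binom{\kappa_f}2\right]. \tag{5}$$

## IV. EXACT THRESHOLD FOR 2-D HARMONIC RETRIEVAL

Write $(I_1,I_2)=(I,J)$, and put

$$m(\alpha,\beta)=\alpha(J+1-\beta)+\beta(I+1-\alpha).$$

We begin with a deterministic condition, obtained by Reider's method [8].

**Proposition 2:** Take $F<(I+1)(J+1)/4$ distinct generators. Suppose that, for all integers $0\le\alpha\le I/2$ and $0\le\beta\le J/2$, not both zero, every nonzero polynomial of bidegree at most $(\alpha,\beta)$ vanishes at fewer than $m(\alpha,\beta)/2$ generators. Then the generators are uniformly identifiable.

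*Proof:* Otherwise, Lemma 1 gives a relation $Z$ containing $r$ generators, with $|Z|\le2r\le2F$. On $X=\mathbb P^1\times\mathbb P^1$, take $A$ of bidegree $(I+1,J+1)$. The sections of $K_X+A$ form $V$, so (2) verifies the hypothesis of Theorem 3(1). Also, $A^2=2(I+1)(J+1)>4|Z|$.

Theorem 3(2) gives a divisor $D$, of bidegree $(\alpha,\beta)$, such that both bidegrees of $A-2D$ are positive. Those of $A-D$ are then positive as well, so $\mathcal O(A-D)$ has no nonzero map to $\mathcal O$. Its map to $\mathcal I_Z(A)$ is therefore nonzero. This is a nonzero section of $D$ vanishing on $Z$.

Hence $(\alpha,\beta)$ lies in the stated range, and $m(\alpha,\beta)=D\cdot(A-D)\le2r$. This contradicts the hypothesis. ∎

Call an integer pair $(\alpha,\beta)$ *admissible* if

$$1\le\alpha\le\frac I2,\qquad1\le\beta\le\frac J2,\qquad\frac{I-1}\alpha+\frac{J-1}\beta\le4.$$

The pair $(\lfloor I/2\rfloor,\lfloor J/2\rfloor)$ is always admissible.

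**Theorem 4:** For all $I,J\ge2$,

$$F^*=\min_{(\alpha,\beta)\ \mathrm{admissible}}\left\lceil\frac{m(\alpha,\beta)}2\right\rceil-1. \tag{6}$$

*Proof:* Put $d=(\alpha+1)(\beta+1)-1$. Then

$$m-2d=\alpha(J-1)+\beta(I-1)-4\alpha\beta.$$

Thus, in the range of Proposition 2, admissibility is equivalent to $m\le2d$.

Suppose that $2F<m(\alpha,\beta)$ for every admissible pair. Since

$$2m=(I+1)(J+1)-(I+1-2\alpha)(J+1-2\beta),$$

we have $4F<(I+1)(J+1)$. A curve of bidegree $(\alpha,\beta)$ contains at most $\min(F,d)$ generic generators. This is less than $m/2$ whether or not the pair is admissible. Proposition 2 applies.

For the converse, we adapt the complete-intersection construction of [7, Example 3.4]. Fix an admissible pair and put $r=\lceil m/2\rceil\le d$. Take generic polynomials $p,p'$ of bidegrees $(\alpha,\beta)$ and $(I+1-\alpha,J+1-\beta)$. Their curves meet transversally in a set $Z\subset\mathbb C^2$ of $m$ points, and nowhere else on $X$. For $q\in V$, the form $q\,dt_1\wedge dt_2/(pp')$ has poles only on these curves. The global residue theorem [10, Ch. 5] gives

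$$\sum_{z\in Z}\frac{q(z)}{\det(\nabla p(z),\nabla p'(z))}=0.$$

Thus $Z$ carries nonzero weights satisfying (2).

The polynomial $p$ is irreducible, and $m>2\alpha\beta$. By Bézout's theorem, only multiples of $p$ vanish on $Z$ in bidegree $(\alpha,\beta)$. Hence some $r$ points of $Z$ impose independent conditions in this bidegree. They also do so in the larger bidegree of $p'$.

After any small displacement of these $r$ points, we can therefore perturb $p,p'$ to pass through them. Transversality persists. The type $(r,m-r)$ is dominant, so $F^*<r$. ∎

*Remark 1:* Formula (6) gives $F^*=271$ for a $32\times32$ grid and $F^*=120$ for a $4\times100$ grid. The bounds in [1] are $256$ and $100$. When both sides grow, $F^*\sim IJ/4$, so the leading constant in [1] is optimal for arbitrary amplitudes.

## V. $N$-DIMENSIONAL CASE

**Theorem 5:** There is an absolute constant $C$ such that, for every $N$ and all $I_1,\dots,I_N\ge2$,

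$$\left\lfloor\frac M{N+C}\right\rfloor\le F^*\le\frac M{N+1}.$$

The proof deforms a relation so that many of its first $r$ points move, but few of the others do. Identity (3) then makes a few conditions imply many, contrary to Proposition 1.

*Proof:* Only the lower bound needs proof. First let $N\ge N_0$, enlarging $N_0$ as necessary. Put $F=\lfloor M/(N+1+C_0)\rfloor$. Since $M\ge2^N$, we have $F\ge M/(2N)$. Suppose that $F>F^*$.

By Lemma 1, some type $(r,k)$ with $r\le F$ is dominant. Adding independent generic relations shows that $(qr,qk)$ is dominant for every $q\ge1$. Here the supports are generically disjoint, because each relation can be translated. We may thus assume that $F/2<r\le F$. Proposition 1 then applies, and $r\ge2^N/(4N)$.

*Step 1: Few deformations fix the last $k$ points.* Let

$$U_0=\{u\in U:u_i=0\text{ for }i>r\},\qquad \delta=\dim U_0.$$

Let $K_f$ be the projection of $U_0$ to factor $f\le r$. These dimensions sum to at least $\delta$. By (3) and Lemma 2(1), every $p\in\Lambda$ satisfies $\nabla^2p(z_f)K_f=0$.

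Suppose that $\delta\ge4r/(N-1)$. Shrink the $K_f$ to total dimension $\lceil4r/(N-1)\rceil\le20r/N$. Each bracket in (5) is at least $\kappa_f(N-1)/2$. Thus $\operatorname{codim}\Lambda\ge(N+2)r$, contrary to Lemma 2(2). We conclude that

$$\delta<\frac{4r}{N-1},\qquad N\delta<5r. \tag{7}$$

*Step 2: A deformation with unequal supports.* The projection of $U$ to its last $k$ factors has dimension at least $Nr-\delta$. Its codimension is therefore at most $\delta$, and $k\ge r-\delta/N$. After discarding at most $\delta$ indices, we obtain $G\subset\{r+1,\dots,r+k\}$ such that $U\to(\mathbb C^N)^G$ is onto. By (7), $|G|\ge2$.

For $i\in G$, let $U^i$ consist of the velocities vanishing on $G\setminus\{i\}$. Say that $i$ *moves* $f\le r$ if some $u\in U^i$ has $u_f\ne0$.

Each $f$ is moved by at least two indices. Indeed, for any $i\in G$, the dilation $u_l=z_l-z_i$ vanishes at $i$ but not at $f$. It belongs to $\sum_{i'\in G\setminus\{i\}}U^{i'}$. Hence some index other than $i$ moves $f$, whichever $i$ was chosen.

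Now select indices from $G$ successively. While more than $r/2$ of the $f$ remain unmoved, some index moves at least two of them, since $|G|\le r$. Put

$$b=\left\lceil\frac{7r}{N-2}\right\rceil,\qquad\text{so that}\qquad 2b\le\frac{20r}N\le\frac r2.$$

At most $b$ selected indices move at least $2b$ of the $f$. A generic $u$ in the sum of their spaces $U^i$ is therefore nonzero at $2b$ or more of the first $r$ positions. It is nonzero at no more than $b+\delta$ of the last $k$.

*Step 3: Counting conditions.* Impose $\nabla^2p(z_i)u_i=0$ for all $i>r$ on $p\in\Lambda$. The resulting space has codimension in $V$ at most

$$(N+2)r-1+N(b+\delta).$$

By (3) and Lemma 2(1), its members also satisfy $\nabla^2p(z_f)u_f=0$ for all $f\le r$. Applying Proposition 1 with $2b$ lines $K_f=\mathbb Cu_f$ shows that its codimension is at least $Nr+2b(N-1)$. Hence

$$b(N-2)\le2r-1+N\delta<7r,$$

contradicting the choice of $b$.

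Finally, let $N<N_0$. We claim that $F^*\ge\prod_n\lfloor I_n/2\rfloor\ge M/3^N$. If all $I_n\le3$, the claim is just $F^*\ge1$. Otherwise, take the slice with $i_n=1$ whenever $I_n\le3$. Theorem 1, or Vandermonde independence if only one side remains, identifies the amplitudes and the projected generators. Their sampled exponentials are independent, so the other slices determine the missing coordinates. Taking $C=\max(C_0+1,3^{N_0})$ completes the proof. ∎

This argument gives a large constant. A different use of Lemma 2 gives an explicit bound, proved in the Appendix.

**Theorem 6:** Let $N\ge3$ and $4\le I_1\le\cdots\le I_N$. Generic generators are uniformly identifiable, provided that

$$F\le\frac{2(I_1-3)I_2\cdots I_N}{3N+5}. \tag{8}$$

*Remark 2:* For six dimensions with eight samples each, (8) gives $14\,246$, compared with $4096$ in [1]. For ten dimensions with four samples each, it gives $14\,979$, compared with $1024$. For small grids in low dimensions, (8) can be weaker than the earlier bounds.

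## VI. COMMENTS AND EXTENSIONS

### A. Constant-Envelope Exponentials

A proper algebraic subset meets the unit torus in a null set. All our sufficient conditions therefore hold almost surely for unit-modulus generators, even against damped competitors. The converse in Theorem 4 allows the competing sum to be damped.

### B. Common Frequency Mode

Proposition 2 makes no genericity assumption and can be applied to any pattern of shared frequencies. For example, its condition for $(\alpha,\beta)=(0,1)$ permits up to $\lfloor I/2\rfloor$ generators with the same second coordinate.

### C. Nonexponential Dimensions

Suppose that several snapshots share the same generators, and that each generator carries a nonzero waveform. Some linear combination of the snapshots has all amplitudes nonzero. Uniform identifiability then determines the generators, and linear independence determines the waveforms. Our sufficient conditions thus cover arbitrary nonzero waveforms, including fully coherent ones.

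## VII. CONCLUSIONS

For generic generators and arbitrary nonzero amplitudes, the number of samples needed per exponential lies between $N+1$ and $N+C$, on every grid with at least two samples per dimension. In 2-D, the threshold is given exactly by (6). We have not determined the exact threshold for $N\ge3$ or the best value of $C$. The proofs do not provide a recovery algorithm or a noise bound.

## APPENDIX

*Proof of Lemma 3:* Add the points one at a time, and let $W$ be the current solution space. Suppose that the next conditions are dependent on $W$ at a generic point. Then a nonzero operator $\sum_{|\alpha|\le s}\phi_\alpha\partial^\alpha$ with polynomial coefficients annihilates $W$.

Let $\alpha$ be its leading index in graded lexicographic order, and choose $z$ with $\phi_\alpha(z)\ne0$. Differentiating the equation expresses each $\partial^{\alpha+\beta}p(z)$ through derivatives of smaller index. Thus $p\in W$ is determined by its Taylor coefficients with indices outside $\alpha+\mathbb N^N$. Consequently,

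$$\dim W\le\sum_n\frac{\alpha_nM}{I_n}\le\frac{sM}{\min_nI_n}.$$

Either all the conditions are independent, or this dimension bound is reached. ∎

We need a preparatory result for Proposition 1. Consider a grid with $n$ dimensions. Let $J_k(z)\subset V^*$ be spanned by the derivatives of order at most $k$ at $z$, with $J_k=0$ for $k<0$. Its dimension does not depend on $z$.

An *item* specifies an order $k\in\{0,1,2\}$ and a dimension $1\le d\le\dim J_k$. A *list* is a finite family of items, each labeled *full* or *free*. Full items must have $k\le1$ and $d=\dim J_k$. Given one point for each item, define the deficiency

$$\max\Big(\sum_fd_f-\dim\sum_fD_f\Big),$$

where the maximum is over all subspaces $D_f\subset J_{k_f}(z_f)$ of dimension $d_f$. Grassmannians are projective, so the deficiency is upper semicontinuous in the points. Its generic value $\Delta$ is therefore its minimum. Put

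$$w=\sum_{\rm full}d_f,\qquad\Omega=\sum_{\rm free}12^{k_f}d_f,\qquad B_n=144\binom{n+2}2.$$

We call $w$ the *load* and $\Omega$ the *weight*. No item weighs more than $B_n$.

The next lemma uses a toric degeneration, as in [5], [12], to slice conditions in the manner of the Horace method [13]. The quadratic estimate controls the arbitrary choice of the $D_f$.

**Lemma 4:** Let $n\ge6$ and $I=I_n$. Let $\sigma,\pi$ be probability vectors on $\{0,\dots,I-1\}$ with entries in $[1/(2I),3/(2I)]$. Every list gives $I$ lists on the grid with the last dimension removed, such that the total number of order-two items does not increase and

$$\Delta\le\sum_\ell\Delta_\ell,\qquad w_\ell\le\sigma_\ell w+B_n,\qquad\sum_\ell\frac{\Omega_\ell^2}{\pi_\ell}\le(\Omega+2IB_n)^2. \tag{9}$$

*Proof:* Assign each item to a layer $\ell\in\{0,\dots,I-1\}$, in a way specified below. Set the last coordinate of its point to $\tau^{-2(\ell+1/3)}$, with $\tau>0$. Keep the other coordinates fixed and generic for all of the finitely many lists that can arise.

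Use the basis $\tau^{h^2}t_n^h$, $0\le h<I$, with dual basis $\varepsilon_h$. The derivatives in $t_n$ of order at most $k$ span the vectors

$$\big(\phi(h)\,\tau^{(h-\ell-1/3)^2}\big)_h,\qquad\deg\phi\le k.$$

By Lagrange interpolation, as $\tau\to0$ this space tends to the span of the $\min(k+1,I)$ vectors $\varepsilon_h$ with $h$ nearest to $\ell+1/3$. The nearest index is $\ell$. The next is $\ell^+=\ell+1$, except that $(I-1)^+=I-2$. The third, $\ell^{++}$, is within distance two of $\ell$. Thus $J_k$ tends to

$$\varepsilon_\ell\otimes J_k'\ \oplus\ \varepsilon_{\ell^+}\otimes J_{k-1}'\ \oplus\ \varepsilon_{\ell^{++}}\otimes J_{k-2}', \tag{10}$$

where primes refer to the smaller grid. The last term is absent if $I=2$.

For each $\tau$, choose subspaces with deficiency at least $\Delta$, and pass to a convergent subsequence. Then take the associated graded subspaces for the filtration by layer index. Both operations preserve each $\dim D_f$, and neither increases $\dim\sum D_f$. The nonzero graded pieces define the new lists and give the first inequality in (9).

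By (10), a full item of order one produces a full item of dimension $n$ in layer $\ell$ and one of dimension one in layer $\ell^+$. A full item of order zero stays in its layer. A free item produces a piece of order $k$ in its own layer and pieces of order $k-1$ within distance two.

Let $w'$ be the load of the full items of order one. The equations

$$nx_\ell+\sum_{h:\,h^+=\ell}x_h=\sigma_\ell w'$$

have a nonnegative solution. Indeed, each sum has at most two terms, so solving for $x_\ell$ defines a contraction of $[0,3w'/(2In)]^I$ into itself. The $x_\ell$ sum to $w'/(n+1)$, the number of these items. Round them while preserving their sum, and assign the items accordingly. Assign the full items of order zero in proportions $\sigma$. The error in each load is at most $n+3\le B_n$.

Put $X=\Omega+2IB_n$. Assign the free items greedily, so that layer $\ell$ initially has weight at most $\pi_\ell\Omega+B_n\le\pi_\ell X$. Let $y_\ell$ be the weight leaving that layer, counted at the old order. Let $y'_\ell$ be the weight arriving, counted at the new order. Then $\sum y'_\ell=\sum y_\ell/12$ and $y_\ell\le\pi_\ell X$.

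A layer receives from at most four others, and the entries of $\pi$ differ by a factor of at most three. Hence $y'_\ell\le\pi_\ell X$ as well. It follows that

$$\frac{\Omega_\ell^2}{\pi_\ell}\le\frac{(\pi_\ell X-y_\ell+y'_\ell)^2}{\pi_\ell}\le X(\pi_\ell X-y_\ell+3y'_\ell).$$

Summing proves the last inequality. ∎

*Proof of Proposition 1:* The conditions at $z_f$ span a subspace $D_f\subset J_2(z_f)$. Choose an echelon basis of $K_f$. If $\xi$ has pivot $m$ and $n\ne m$, then $\partial_\xi\partial_n$ has leading term $\partial_m\partial_n$. These mixed derivatives are independent modulo $J_1$ and the pure second derivatives. Therefore,

$$\dim D_f\ge N+1+\kappa_f(N-1)-\binom{\kappa_f}2.$$

Regard $D_f$ as full of order one if $\kappa_f=0$, and as free of order two otherwise. In the latter case $\dim D_f\le3N\kappa_f$. The list has at most $20r/N$ items of order two, and

$$w\le M-C_0r,\qquad\Omega\le10^4r.$$

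There are finitely many such lists on a given grid, so it suffices to prove $\Delta\le r$ for each. We fix a large $C_0\ge4$ and then take $N$ large. All $o(\cdot)$ terms are uniform in the grid sizes.

*The tree.* Apply Lemma 4 repeatedly. Give each node $\nu$, with grid size $M_\nu$, a number $\epsilon_\nu$, and put $v_\nu=\epsilon_\nu M_\nu$. At the root, set $v=C_0r$, so that $1/N\le\epsilon<1/2$.

- If $\epsilon_\nu<1/2$, give equally many children the values $\epsilon_\nu/2$ and $3\epsilon_\nu/2$. When $I$ is odd, give the one remaining child the value $\epsilon_\nu$.
- If $\epsilon_\nu\ge1/2$, give all children the value $\epsilon_\nu$.

All values remain below $3/4$, and splitting preserves $\sum v_\nu$. The vectors

$$\pi_\ell=\frac{\epsilon_\ell}{I\epsilon_\nu},\qquad\sigma_\ell=\frac{1-\epsilon_\ell}{I(1-\epsilon_\nu)}$$

satisfy the hypotheses of Lemma 4.

Put $\gamma_n=\sum_{i>n}8B_i2^{-i}=O(n^22^{-n})$. Choose the least $j\ge5$ with $\gamma_j\le1/C_0$, so that $j=O(\log C_0)$. After $s=\lfloor N/3\rfloor$ levels, stop at every node with $\epsilon_\nu<1/2$ and call it *thin*. Continue the other nodes to dimension $j$.

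*Loads and weights.* A grid of dimension $n$ has at least $2^n$ samples. By (9), every node of dimension $n$ therefore satisfies

$$w_\nu\le(1+\gamma_n)(1-\epsilon_\nu)M_\nu. \tag{11}$$

Let $\mathcal E^2=\sum\Omega_\nu^2/v_\nu$, summed over the current leaves. By (9) and Minkowski's inequality, splitting the nodes of dimension $n$ increases $\mathcal E$ by at most

$$\frac{4B_n2^{-n}}{\min\epsilon_\nu}\sqrt v,$$

where the minimum is over those nodes. In the first $s$ levels, $\epsilon_\nu\ge2^{-s}/N$. Afterward, only nodes with $\epsilon_\nu\ge1/2$ are split. Since $N2^s\gamma_{N-s}=o(1)$, the final value satisfies

$$\mathcal E\le\Big(\frac{10^4}{C_0}+\gamma_j+o(1)\Big)\sqrt v,\qquad\text{so}\qquad\mathcal E^2\le\frac{(10^4+2)^2}{C_0}\,r. \tag{12}$$

*Thin leaves.* Splitting a node with $\epsilon_\nu<1/2$ multiplies its contribution to $\sum\sqrt{\epsilon_\nu}M_\nu$ by at most

$$\frac{\sqrt{1/2}+\sqrt{3/2}+1}3<0.98.$$

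Every ancestor of a thin leaf is of this kind. Hence $\sum_{\rm thin}v_\nu\le0.98^sM=o(r)$.

At a thin leaf, $\gamma_{N-s}\le\epsilon_\nu$, so (11) gives $w_\nu\le M_\nu$. Its full items are independent by Theorem 2, and thus $\Delta_\nu\le\Omega_\nu$. By Cauchy–Schwarz and (12), the thin leaves contribute $o(r)$ in total.

*Other leaves.* These have dimension $j$, and (11) gives $w_\nu\le3M_\nu/4$. Let $t_\nu$ count their order-two items. Intersecting each such subspace with $J_1$ loses at most $j^2$ dimensions.

There are at most $\Omega_\nu$ free items. If $(j+1)\Omega_\nu\le M_\nu/4$, enlarge all the resulting free subspaces to $J_1$. Theorem 2 makes the whole list independent, so $\Delta_\nu\le j^2t_\nu$. Otherwise, independence of the full items gives $\Delta_\nu\le\Omega_\nu\le4(j+1)\Omega_\nu^2/M_\nu$.

Summing over all leaves and using $v_\nu\le M_\nu$, we obtain

$$\Delta\le\frac{20j^2r}N+\frac{4(j+1)(10^4+2)^2}{C_0}\,r+o(r).$$

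Since $j=O(\log C_0)$, choose $C_0$ so that the middle term is at most $r/2$. For sufficiently large $N$, we get $\Delta\le r$. ∎

*Proof of Theorem 6:* Put $M_0=(I_1-3)I_2\cdots I_N$. Suppose that a type with $r\le F$ is dominant. Evaluations at two distinct points are independent, so $r\ge2$.

Let $A$ consist of the tuples $(\nabla q(z_i))_{i>r}$, where $q\in V$ vanishes on $Z$ and is singular at $z_1,\dots,z_r$. By Lemma 3, singularity at those $r$ points imposes $(N+1)r$ conditions. Lemma 2(2) then gives

$$\dim A\le r-1. \tag{13}$$

*Step 1: Multiplication by one coordinate.* For $f\le r$, let $U^{(f)}$ consist of the velocities vanishing at the other $r-1$ initial positions. Let $W$ be spanned by the tuples

$$\big((z_{i,1}-z_{f,1})u_i\big)_i,\qquad f\le r,\quad u\in U^{(f)}.$$

They vanish in the first $r$ positions. Let $V_1\subset V$ have degree less than $I_1-1$ in $t_1$, and put $\Lambda_1=\Lambda\cap V_1$. Applying Lemma 2(3) to $(t_1-z_{f,1})p$ shows that

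$$H_p\nu:=\big(\nabla^2p(z_i)\nu_i\big)_{i>r}\in A\qquad(p\in\Lambda_1,\ \nu\in W).$$

Let $L_i$ be the projection of $W$ to factor $i>r$. Say that $i$ is *attached* to $f$ if $z_{i,1}=z_{f,1}$. Each $i$ is attached to at most one $f$. If $i$ is not attached to $f$, then $u_i\in L_i$ for every $u\in U^{(f)}$.

If $i$ is attached to $f$, put $T_i=\{n:z_{i,n}\ne z_{f,n}\}$, which is nonempty. Then

$$L_i=\operatorname{span}\{e_n:n\in T_i\}. \tag{14}$$

To see this, note that $L_i$ consists of the values $u_i$ for $u\in U$ with $u_f=0$. Dilations about $z_f$ give the indicated vectors. Conversely, a coordinate equality at a generic point holds throughout $\mathcal B$. Thus $u_{i,n}=u_{f,n}$ for $n\notin T_i$ and all $u\in U$.

*Step 2: Annihilating Hessians.* We use the count underlying Cartan's test [14]. Choose generic $\nu^1,\dots,\nu^N\in W$, so that any $\dim L_i$ of their $i$th components span $L_i$. Define

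$$A_a=\{y\in A:y_i\cdot\nu_i^b=0\text{ for }i>r,\ b\le a\},\qquad s_a=\dim A_{a-1}-\dim A_a.$$

Ordering the $\nu^a$ greedily gives $s_1\ge\cdots\ge s_N$. Put $h=\lfloor(N+1)/2\rfloor$. Successively impose on $p\in\Lambda_1$ the conditions $H_p\nu^a=0$ for $a\le h$, and $H_p\nu^a\in A_N$ for $a>h$.

Symmetry of the Hessians puts $H_p\nu^a$ in $A_{a-1}$ once the earlier conditions hold. The resulting space $\Lambda'$ therefore has codimension in $\Lambda_1$ at most

$$\sum_aa\,s_a+h\dim A_N\le\frac{N+1}2\dim A.$$

Together with (13) and Lemma 2(2), this gives

$$\operatorname{codim}_{V_1}\Lambda'<\frac{3N+5}2\,r. \tag{15}$$

For $p\in\Lambda'$, the Hessian at $z_i$ vanishes on $L_i\times L_i$. It vanishes on $L_i\times\mathbb C^N$ if $\dim L_i\le h$.

*Step 3: Conditions at the generic points.* Apply (3) with $u,u'\in U^{(f)}$.

- If no index is attached to $f$, all $\binom{N+1}2\ge2N$ second derivatives of $p$ vanish at $z_f$.
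- If exactly one index $i$ is attached, (14) gives $\partial_n\partial_mp(z_f)=0$ for $n,m\in T_i$. When $|T_i|\le h$, this holds for $n\in T_i$ and every $m$. Since $\binom{h+2}2\ge N$, at least $N$ second derivatives vanish in either case.

Because $k\le r$, there are at least as many $f$ with no attachment as with two or more. Hence $\Lambda'$ satisfies at least $(2N+1)r$ partial-derivative conditions of order at most two at $z_1,\dots,z_r$. There are only finitely many possible sets of such conditions, so Lemma 3 applies on $V_1$. Using (8) and $N\ge3$, it gives

$$\operatorname{codim}_{V_1}\Lambda'\ge\min\{(2N+1)r,\ M_0\}\ge\frac{3N+5}2\,r.$$

This contradicts (15). ∎
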